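# On the Fisher Information Integral of Bayesian Networks: A Closed-Form Approximation and the Hardness of Improving It

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Fisher information integral (FII) of fully observed discrete Bayesian networks, whose logarithm is the constant term in refinements of BIC. We prove that estimating $\ln\mathrm{FII}$ within $\varepsilon d$ is NP-hard, where $d$ is the number of parameters and $\varepsilon>0$ is an absolute constant. This holds even for binary networks with indegree two and bounded outdegree. We also give a closed-form upper bound on $\ln\mathrm{FII}$ whose error, for every graph and all alphabet sizes, is at most $\sum_S q_S(1+\ln(1+m_S))$. Here $S$ ranges over the distinct nonempty parent sets, $q_S$ is the number of configurations of $S$, and $m_S$ is the number of free parameters attached to each configuration. In the worst case, no polynomial-time algorithm improves this guarantee by more than a constant factor unless P = NP. When the probability tables have bounded size, the outdegrees determine the error of the closed form up to a constant factor. Nevertheless, networks with identical degrees can differ in $\ln\mathrm{FII}$ by $\varepsilon d$.

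**Keywords** Model Selection, Bayesian Networks, Fisher Information Approximation, Jeffreys Prior, Hardness of Approximation.

## §1 Introduction

A criterion for learning Bayesian networks must decide how much each graph pays for its complexity. With $d$ parameters and $n$ observations, BIC charges $\frac d2\ln n$. Asymptotic expansions of the normalized maximum likelihood (NML), and of the marginal likelihood under the Jeffreys prior,[5, 10] lead to the finer penalty of the Fisher information approximation (FIA):

$$\frac d2\ln\frac n{2\pi}+\ln\mathrm{FII},\qquad \mathrm{FII}=\int_\Theta\sqrt{\det I(\theta)}\,d\theta. \tag{1}$$

Zou and Roos[15] estimated the constant term by Monte Carlo sampling and found that it can dominate the penalty. They conjectured that the outdegree distribution is a key factor in its value, with star-like networks being the simplest. They also considered an efficient formula unlikely, because Kontkanen *et al.*[8] had shown that evaluating the Jeffreys prior is NP-hard.

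That hardness result concerns the integrand at a given parameter value, and it does not settle the complexity of the integral. For binary networks, Rodríguez[11] computed the integral for several topologies and gave general upper and lower bounds. Beretta *et al.*[2] studied it for spin models. The NML normalizer has an exact algorithm for forests,[9] and the quotient NML score of Silander *et al.*[12] is exact for disjoint unions of complete graphs. We know of no published hardness result for the integral itself, nor of a general bound with the accuracy obtained below.

In this paper, we determine how accurately $\ln\mathrm{FII}$ can be computed in polynomial time, in the worst case and up to a constant factor, assuming P ≠ NP. Our first contribution is a closed form, valid for all graphs and alphabets, whose error per parent configuration is logarithmic in the number of parameters attached to that configuration (Theorem 3.1). The error is thus $o(d)$ when all alphabets grow, or when all parent sets are shared by growing numbers of nodes.

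Second, we show that this guarantee is optimal already for binary networks (Theorem 4.1). In our hard instances the integrand is easy to evaluate. The difficulty arises because the Jeffreys prior can be made to favor nearly deterministic parity gates, and choosing which gates to give up is a vertex cover problem.

Third, we settle the role of the outdegrees for tables of bounded size (Sec. 5). They determine the structural part of the constant up to a constant factor, in the direction opposite to the one conjectured. No function of the degrees determines it up to a factor arbitrarily close to one.

## §2 The Fisher Information Integral

Let $G$ be a directed acyclic graph on nodes $1,\dots,l$, numbered in topological order. Node $i$ carries a variable $X_i$ with $r_i\ge2$ values and has parent set $\mathrm{pa}(i)$. For a set $S$ of nodes, let $q_S=\prod_{u\in S}r_u$, and put

$$q_i=q_{\mathrm{pa}(i)},\qquad d_i=q_i(r_i-1),\qquad d=\sum_i d_i .$$

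The table of node $i$ has one row $\theta_{ij}$ for each parent configuration $j$. Each row ranges freely over the open probability simplex. We write $P_S$ for the resulting distribution of the variables in $S$.

The Fisher information matrix has one block for each row, and its determinant is[8]

$$\det I(\theta)=\prod_{i}\prod_{j=1}^{q_i}\frac{P_{\mathrm{pa}(i)}(j)^{\,r_i-1}}{\prod_{s}\theta_{ij}(s)}. \tag{2}$$

For a distribution $P$ on $q$ points, let

$$K(P)=-\frac1q\sum_j\ln\big(qP(j)\big)\ \ge0$$

be the Kullback–Leibler divergence of the uniform distribution from $P$. Define the *load* of a parent set $S$ as

$$m_S=\sum_{i:\ \mathrm{pa}(i)=S}(r_i-1).$$

Sums over $S$ always run over the distinct nonempty parent sets.

The normalizer of the $\mathrm{Dir}(\frac12,\dots,\frac12)$ density on $r$ symbols is $\pi^{r/2}/\Gamma(r/2)$. Integrating the square root of (2) therefore gives

$$\ln\mathrm{FII}(G)=U(G)-\Delta(G), \tag{3}$$

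where

$$U(G)=\sum_i q_i\left[\ln\frac{\pi^{r_i/2}}{\Gamma(r_i/2)}-\frac{r_i-1}{2}\ln q_i\right] \tag{4}$$

and

$$e^{-\Delta(G)}=\mathbb E\exp\Big(-\frac12\sum_S q_Sm_S\,K(P_S)\Big). \tag{5}$$

The expectation is over independent $\mathrm{Dir}(\frac12,\dots,\frac12)$ rows.

The term $U$ depends only on the dimensions of the tables. All further dependence on the graph lies in $\Delta\ge0$, which we call the *structural term*. It measures how unlikely it is that random tables make all parent sets nearly uniform at once.

## §3 A Closed Form for the Constant Term

Define

$$\mathcal E(G)=\sum_S q_S\big(1+\ln(1+m_S)\big).$$

Since $1+m_S\le\prod_{i:\,\mathrm{pa}(i)=S}r_i$, we have $\mathcal E(G)\le\sum_iq_i(1+\ln r_i)\le2d$.

**Theorem 3.1**
For every directed acyclic graph $G$ and all alphabet sizes $r_i\ge2$,

$$U(G)-\mathcal E(G)\ \le\ \ln\mathrm{FII}(G)\ \le\ U(G).$$

The upper bound is immediate from (3). The lower bound rests on an inequality for averages of Dirichlet vectors.

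### 3.1 Balancing Many Averages at Once

**Lemma 3.2**
Let $\theta_1,\dots,\theta_q$ be independent $\mathrm{Dir}(\frac12,\dots,\frac12)$ vectors on $r$ symbols. For each $a$ in a finite set, let $c_a\ge0$, let $(w_{ay})_{y=1}^q$ be a probability vector, and put $\bar\theta_a=\sum_yw_{ay}\theta_y$. Then

$$\mathbb E\exp\Big(-\frac r2\sum_ac_aK(\bar\theta_a)\Big)\ \ge\ \prod_a(1+c_a)^{-(r-1)}. \tag{6}$$

The right side depends neither on the number of rows nor on how the weights overlap. In this respect the lemma resembles Vaaler's theorem on sections of a cube.[13] Our density is not log-concave, but it becomes so in logarithmic coordinates, a viewpoint taken from the theory of moment measures.[6] The map used below is a step of iterative scaling[7] with its direction reversed.

**Proof** Let $\mathcal H$ be the subspace of zero-sum vectors in $\mathbb R^r$, and let $\Pi$ be the orthogonal projection onto it. Write $\theta_y(s)\propto e^{z_y(s)}$ with $z_y\in\mathcal H$. The density of $z\in\mathcal H^q$ is

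$$f(z)=\text{const}\cdot\prod_{y,s}\theta_y(s)^{1/2}.$$

It is positive and continuous, and it tends to zero at infinity. Define a smooth map $T:\mathcal H^q\to\mathcal H^q$ by

$$T(z)_y=z_y+\Pi v_y,\qquad v_y(s)=\sum_ac_aw_{ay}\ln\big(r\bar\theta_a(s)\big).$$

*Step 1: the density.* The rows corresponding to $T(z)$ are $\theta_y(s)e^{v_y(s)}/Z_y$, where $Z_y=\sum_s\theta_y(s)e^{v_y(s)}$. By Jensen's inequality,

$$\sum_y\ln Z_y\ge\sum_{y,s}\theta_y(s)v_y(s)=\sum_ac_a\sum_s\bar\theta_a(s)\ln\big(r\bar\theta_a(s)\big)\ge0 .$$

Moreover, $\sum_{y,s}v_y(s)=-r\sum_ac_aK(\bar\theta_a)$. Hence

$$f(T(z))\le f(z)\exp\Big(-\frac r2\sum_ac_aK(\bar\theta_a)\Big). \tag{7}$$

*Step 2: the Jacobian.* The derivative of $\theta_y$ with respect to $z_y$ is the positive semidefinite matrix $\Sigma_y=\mathrm{diag}(\theta_y)-\theta_y\theta_y^\top$. Let $\Sigma$ be the block diagonal operator on $\mathcal H^q$ with these blocks. Put $\Lambda_a=\mathrm{diag}(\bar\theta_a)$, and define $W_a:\mathcal H^q\to\mathbb R^r$ by $W_ax=\Lambda_a^{-1/2}\sum_yw_{ay}x_y$. Then

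$$DT=I+\sum_ac_aW_a^*W_a\Sigma .$$

For positive semidefinite $A$ and $B$, we have $\det(I+A+B)\le\det(I+A)\det(I+B)$. Applying this to the operators $c_a\Sigma^{1/2}W_a^*W_a\Sigma^{1/2}$ gives

$$1\le\det DT\le\prod_a\det\big(I+c_aW_a\Sigma W_a^*\big).$$

The matrix

$$W_a\Sigma W_a^*=\Lambda_a^{-1/2}\Big(\sum_yw_{ay}^2\Sigma_y\Big)\Lambda_a^{-1/2}$$

has rank at most $r-1$. Its eigenvalues are at most one, because $w_{ay}^2\Sigma_y\preceq w_{ay}\,\mathrm{diag}(\theta_y)$. Thus

$$1\le\det DT\le\prod_a(1+c_a)^{r-1}. \tag{8}$$

*Step 3: change of variables.* By (8), the image of $T$ is open. By (7), $f(T(z))\to0$ as $|z|\to\infty$, so $T$ is proper and its image is closed. Therefore $T$ is onto, and

$$1=\int f(z)\,dz\le\int f(T(z))\det DT(z)\,dz .$$

Substituting (7) and (8) proves (6). ■

### 3.2 Proof of Theorem 3.1

Consider a parent set $S=\{u_1<\dots<u_k\}$. Put $b_0=1$ and $b_t=r_{u_1}\cdots r_{u_t}$. The chain rule gives

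$$K(P_S)=\sum_{t=1}^k\frac1{b_{t-1}}\sum_aK\big(P(X_{u_t}=\cdot\mid a)\big),$$

where $a$ runs over the $b_{t-1}$ configurations of $u_1,\dots,u_{t-1}$.

Write $u=u_t$. Given its parents, $X_u$ is independent of all earlier nodes. Hence

$$P(X_u=\cdot\mid a)=\sum_yw_{ay}\theta_{uy},\qquad w_{ay}=P\big(X_{\mathrm{pa}(u)}=y\mid a\big).$$

These weights depend only on the tables of nodes before $u$. In (5), the corresponding term has the coefficient

$$\frac{q_Sm_S}{2b_{t-1}}=\frac{r_u}{2}\cdot\frac{q_Sm_S}{b_t}.$$

Collect all terms that belong to the same node $u$. The exponent in (5) becomes $-\sum_uF_u$, where $F_u$ depends only on tables $1,\dots,u$. Given the earlier tables, $F_u$ has the form required in Lemma 3.2, with $c_a=q_Sm_S/b_t$.

The bound (6) does not involve the weights. We may therefore integrate out the tables in the order $l,l-1,\dots,1$. Since $b_{t-1}(r_{u_t}-1)=b_t-b_{t-1}$, this yields

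$$\Delta(G)\le\sum_S\sum_t(b_t-b_{t-1})\ln\Big(1+\frac{q_Sm_S}{b_t}\Big)\le\sum_S\int_0^{q_S}\ln\Big(1+\frac{q_Sm_S}{x}\Big)dx .$$

The integral equals $q_S\big[\ln(1+m_S)+m_S\ln(1+1/m_S)\big]$, and the second term in the brackets is at most one. ■

### 3.3 Values of the Constant Term

Stirling's formula and Theorem 3.1 show that the FIA penalty (1) equals

$$\sum_i\frac{d_i}2\ln\frac{en}{d_i}+O\Big(\sum_iq_i\ln r_i\Big),$$

with an absolute implied constant. The main term is negative when $en$ is below the geometric mean of the $d_i$, weighted by $d_i$. This accounts for the negative penalties that FIA assigns to large tables.

The logarithm in $\mathcal E$ is necessary. The network $1\to2$ is a multinomial model with $r_1r_2$ cells. For fixed $r_1$ and growing $r_2$, Stirling's formula gives $\Delta=\frac{r_1-1}2\ln r_2+O(1)$.

The theorem also has numerical content. Set 1 of Zou and Roos[15] consists of eight networks on 45 four-valued nodes. Each has five roots and eight groups of five nodes, with five common parents per group. In bits, $U\approx-479{,}093$ for all eight. The table shows the two extreme cases, with the intervals rounded outward.

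| Network | Guaranteed range of $\log_2\mathrm{FII}$ | Monte Carlo estimate[15] |
|---|---|---|
| 1.a (chain) | $[-523{,}700,\ -479{,}000]$ | $-534{,}800$ |
| 1.h (star) | $[-487{,}700,\ -479{,}000]$ | $-901{,}600$ |

The chain has the largest $\mathcal E$, so all eight true values lie in the first interval. All eight published estimates lie below it. A likely explanation is that a small number of random draws misses the rare balanced tables that carry the expectation (5).

## §4 The Hardness of a Better Approximation

We now show that the guarantee of Theorem 3.1 is optimal up to a constant factor.

**Theorem 4.1**
There is an absolute constant $\varepsilon>0$ such that the following holds for every fixed $k\ge2$, for networks with binary nodes and maximum indegree $k$.

a) It is NP-hard to estimate $\ln\mathrm{FII}(G)$ within $\varepsilon d$. For $k=2$, this remains true when the outdegrees are bounded by an absolute constant.

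b) For every fixed $\eta>0$, it is NP-hard to estimate $\ln\mathrm{FII}(G)$ within $\varepsilon\,\mathcal E(G)$, even for networks with $\mathcal E(G)\le\eta d$.

In particular, no polynomial-time Monte Carlo method attains these accuracies with probability $2/3$ on all such networks, unless RP = NP.

Let $\tau(H)$ be the size of a minimum vertex cover of a graph $H$. We use the following known result.[1, 4] There is a constant $\gamma>0$ such that it is NP-hard to estimate $\tau(H)$ within $\gamma N$ for cubic graphs $H$ on $N$ vertices. We may assume that $\gamma\le1/50$.

### 4.1 A Network of Parity Gates

Given a cubic graph $H$ on $N$ vertices and an integer $M$, we construct a binary network $G_M(H)$.

- **Roots.** Each vertex $v$ has two roots, $A_v$ and $B_v$.
- **Gates.** Each vertex $v$ has a node $Y_v$ with parents $A_v,B_v$. Each edge $e=uv$ has four nodes:
$$\mathrm{pa}(A_e)=\{A_u,A_v\},\quad \mathrm{pa}(B_e)=\{B_u,B_v\},\quad \mathrm{pa}(Y_e)=\{Y_u,Y_v\},\quad \mathrm{pa}(Z_e)=\{A_e,B_e\}.$$
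 There are $7N$ gates in all.
- **Bundles.** For each gate $g$ and each parent $p$ of $g$, there are $M$ leaves with parent set $\{g,p\}$.
- **Checks.** For each edge $e$, there is one leaf with parent set $\{Y_e,Z_e\}$.

The maximum indegree is two, the maximum outdegree is $5M+3$, and $d=(56M+36)N$. The value of $U$ depends only on $M$ and $N$. Each parent set, together with its ancestors, has at most ten nodes, so the integrand (2) is easy to evaluate.

The two parents of a gate have disjoint ancestries. They are therefore independent for all parameter values.

The idea is the following. Put $h=M^{-1/2}$. The bundles of a gate impose three linear constraints on its four table entries, with accuracy about $h$. In the interior of the parameter space, this has probability of order $h^3$. However, each entry lies within $h$ of a specified endpoint with probability of order $\sqrt h$. A parity function satisfies the constraints, and lying within $h$ of it has the larger probability $h^2$. So every gate prefers to compute parity.

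If all six gates associated with an edge compute parity, then $Y_e$ determines $Z_e$, and the check leaf penalizes this. The cheapest remedy is to give up parity on a vertex cover. The proof makes this precise by counting powers of $h$, as is customary for singular integrals.[14]

**Proposition 4.2**
There is an absolute constant $C_0$ such that, for all sufficiently large $M$ and every cubic graph $H$,

$$\Big|\Delta(G_M(H))-\tfrac12\big(16N+\tau(H)\big)\ln M\Big|\le C_0N\ln\ln M. \tag{9}$$

The threshold for $M$ does not depend on $H$.

**Proof** Throughout, $c$ and $C$ denote positive absolute constants, and $\tau=\tau(H)$. By (5), $e^{-\Delta}$ is the expectation of a product with one factor for each node with two parents. For parent set $S$, that factor is

$$e^{-2K(P_S)}=16\prod_{j=1}^4P_S(j)^{1/2}\le1. \tag{10}$$

For a gate $g$ with parents $p,p'$, write $t_{ab}=P(g=1\mid p=a,p'=b)$. These entries are independent with density $1/(\pi\sqrt{x(1-x)})$. Let $R(t)$ be the largest deviation from one among the two row sums and the two column sums of the $2\times2$ matrix $t$. Let $\delta(t)$ be the distance, in the maximum norm, from $t$ to the nearer of the tables $a\oplus b$ and $1\oplus a\oplus b$. Independence of the parents gives

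$$P(g=1,p=a)=P(p=a)\sum_bP(p'=b)\,t_{ab}, \tag{11}$$

and likewise with $p$ and $p'$ exchanged.

*Step 1: a lower bound on $e^{-\Delta}$.* Fix a minimum vertex cover, and restrict the expectation to the following event.

- Each root takes the value one with probability within $h$ of $1/2$. This has probability at least $ch$ per root.
- For each $v$ in the cover, the table of $Y_v$ has $t_{00}\in[1/3,2/3]$, and each of $1-t_{01}$, $1-t_{10}$, $t_{11}$ is within $h$ of $t_{00}$. This has probability at least $ch^3$ per gate.
- Every other gate has its table within $h$ of $a\oplus b$. This has probability at least $ch^2$ per gate.

The event has probability at least $c^Nh^{16N+\tau}$, and on it every gate has $R\le2h$.

Apply (11) to the two layers of gates in turn. The parent set of every gate and of every bundle is then within $Ch$ of uniform, so its divergence $K$ is at most $Ch^2$. Since $Mh^2=1$, each gate and each entire bundle contributes a factor of at least $c$.

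For the check at $e=uv$, suppose that $u$ is in the cover. For large $M$, all entries of the table of $Y_u$ lie in $[1/4,3/4]$. Given the roots, $Y_v$ and $Z_e$, the variable $Y_u$ thus takes either value with probability at least $1/4$. Consequently, $Y_e$ takes either value with conditional probability at least $(1-h)/4$. As $Z_e$ is nearly uniform, all four cells of $(Y_e,Z_e)$ have probability at least $c$. We conclude that

$$e^{-\Delta}\ge c^Nh^{16N+\tau}. \tag{12}$$

*Step 2: an upper bound for the bundles.* Fix a gate $g$. Let $\zeta$ be the largest deviation from $1/4$ among the eight cell probabilities of $(g,p)$ and $(g,p')$. By Pinsker's inequality, the two bundles of $g$ contribute at most $e^{-4M\zeta^2}$.

The marginals of $p$ and $p'$ are within $2\zeta$ of $1/2$. Equation (11) then gives $R(t)\le16\zeta$. Hence the two bundles contribute at most

$$\exp\Big(-cM\Big[R(t)^2+\big(P(p=1)-\tfrac12\big)^2+\big(P(p'=1)-\tfrac12\big)^2\Big]\Big). \tag{13}$$

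We keep the last two terms in the brackets only for the gates $Y_v$. This leaves one factor $\exp(-cM(x-\frac12)^2)$ for each root parameter $x$, and its expectation is at most $Ch$.

*Step 3: an upper bound for the checks.* Put $\tilde\delta_g=\max\{\delta(t_g),h\}$, where $t_g$ is the table of $g$. For $e=uv$, let

$$\mathcal G_e=\{Y_u,Y_v,A_e,B_e,Y_e,Z_e\}.$$

With probability at least $1-\sum_{g\in\mathcal G_e}\tilde\delta_g$, each of these gates outputs its nearer parity function of its parents. In that case, both $Y_e$ and $Z_e$ equal $A_u\oplus B_u\oplus A_v\oplus B_v$ up to constants determined by the tables.

Two cells of $(Y_e,Z_e)$ therefore have total probability at most $\sum_{g\in\mathcal G_e}\tilde\delta_g$. By (10) and the inequality of arithmetic and geometric means, the check contributes at most $24\max_{g\in\mathcal G_e}\tilde\delta_g$.

We claim that

$$\prod_e\max_{g\in\mathcal G_e}\tilde\delta_g\ \le\ h^\tau\prod_g\frac{\tilde\delta_g}{h}. \tag{16}$$

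Write $\tilde\delta_g=h^{\alpha_g}$ with $\alpha_g\in[0,1]$. For $x\in(0,1)$, mark the gates with $\alpha_g\le x$. Select the vertex $v$ for each marked gate $Y_v$, and an endpoint of the edge for each marked edge gate. Also select an endpoint of each edge $e$ for which $\mathcal G_e$ contains no marked gate. The selected vertices form a cover, so

$$\#\{g:\alpha_g\le x\}+\#\Big\{e:\min_{g\in\mathcal G_e}\alpha_g>x\Big\}\ge\tau. \tag{14}$$

Integrating over $x$ gives

$$\sum_g(1-\alpha_g)+\sum_e\min_{g\in\mathcal G_e}\alpha_g\ge\tau, \tag{15}$$

which is equivalent to (16).

*Step 4: the integral for one gate.* We first show that, for all $x>0$,

$$\mathbb E\big[\mathbf 1\{R\le x\}\max\{\delta,x\}\big]\le Cx^3\ln(e+1/x). \tag{17}$$

This is trivial for $x>1/8$. Otherwise, by the symmetry $t\mapsto1-t$, it suffices to consider $s=t_{00}\le1/2$.

If $R\le x$, then each of $1-t_{01}$, $1-t_{10}$ and $t_{11}$ lies within $2x$ of $s$. In particular, $\delta\le s+2x$. Given $s$, each of these three independent events has probability at most $Cx/\sqrt{s+x}$. The left side of (17) is thus at most

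$$C\int_0^{1/2}\frac1{\sqrt s}\cdot\frac{x^3}{(s+x)^{3/2}}\cdot(s+x)\,ds=Cx^3\int_0^{1/2}\frac{ds}{\sqrt{s(s+x)}},$$

and (17) follows.

Now use $e^{-cMR^2}\le\sum_{j\ge1}e^{-c(j-1)^2}\mathbf 1\{R\le jh\}$, and apply (17) with $x=jh$. This gives

$$\mathbb E\big[e^{-cMR^2}\,\tilde\delta/h\big]\le Ch^2\ln M. \tag{18}$$

*Step 5: combining the bounds.* Bound the factors (10) of the gates themselves by one. By Steps 2 and 3, the whole product is at most $24^{3N/2}h^\tau$ times a product of functions of individual tables. These tables are independent, so (18) yields

$$e^{-\Delta}\le24^{3N/2}\,h^\tau\,(Ch)^{2N}\,(Ch^2\ln M)^{7N}.$$

Together with (12), this proves (9). ■

### 4.2 Proof of Theorem 4.1

Choose $M_0$ so large that, for all $M\ge M_0$, Proposition 4.2 applies and

$$C_0\ln\ln M\le\frac\gamma8\ln M,\qquad 1+\ln(1+M)\le2\ln M. \tag{19}$$

Let $G=G_M(H)$ and $q=2^{k-2}$. For $k=2$, put $G'=G$. For $k>2$, obtain $G'$ by adding a complete acyclic graph on $k-2$ new binary nodes, and making all of them parents of every old node.

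The model of $G'$ is parameterized by the joint distribution $(p_j)_{j=1}^q$ of the new nodes, together with one copy of the parameters of $G$ for each $j$. The Fisher matrix has a multinomial block for $(p_j)$. The block for the $j$th copy is $p_j$ times the Fisher matrix of $G$. With $d=d(G)$, integration gives

$$\ln\mathrm{FII}(G')=q\ln\mathrm{FII}(G)+\ln\frac{\Gamma\big((d+1)/2\big)^q}{\Gamma\big(q(d+1)/2\big)}. \tag{20}$$

The network $G$ has $45N/2$ distinct nonempty parent sets, each with four configurations and load at most $M$. Passing to $G'$ multiplies their contribution to $\mathcal E$ by $q$. The additional parent sets contribute at most $q(2N+3)$. Also $d(G')=qd+q-1$. Hence

$$\mathcal E(G')\le200\,qN\ln M,\qquad 56\,qMN\le d(G')\le93\,qMN. \tag{21}$$

Suppose we can estimate $\ln\mathrm{FII}(G')$ within $\gamma qN(\ln M)/5$. By (3), (9), (19) and (20), we can then estimate $\tau(H)$ within

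$$2\Big(\frac\gamma5+\frac\gamma8\Big)N=0.65\,\gamma N.$$

This leaves enough room to evaluate $U$ and the gamma functions numerically.

For part (a), take $M=M_0$ and $\varepsilon\le\gamma\ln M_0/(465M_0)$. For part (b), take $\varepsilon\le\gamma/1000$, and choose a fixed $M\ge M_0$ so large that (21) gives $\mathcal E(G')\le\eta\,d(G')$. In both cases, the network is constructed in polynomial time. ■

Replacing each bundle by one leaf with $M+1$ values changes neither $\Delta$ nor $\mathcal E$. Part (b) therefore also holds when the large loads come from large alphabets at the leaves.

## §5 Outdegrees and Beyond

We now return to the conjecture of Zou and Roos. Let $o_u$ be the outdegree of node $u$.

### 5.1 What the Outdegrees Determine

**Proposition 5.1**
For each $Q$ there is $c_Q>0$ such that every network with $q_ir_i\le Q$ for all $i$ satisfies

$$c_Q\sum_u\ln(1+o_u)\ \le\ \Delta(G)\ \le\ Q^2\sum_u\ln(1+o_u).$$

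**Proof** For the upper bound, we use the notation of Sec. 3.2. By convexity, each divergence in $F_u$ is at most $\sum_yK(\theta_{uy})$. The coefficients in $F_u$ add up to $\frac12\sum_{i:\,u\in\mathrm{pa}(i)}d_i\le Qo_u/2$. Applying Lemma 3.2 with one unit weight vector for each row gives

$$\Delta\le\sum_ud_u\ln(1+Qo_u)\le Q^2\sum_u\ln(1+o_u).$$

For the lower bound, note that $K(P_S)\ge K(P_{\{u\}})$ for $u\in S$, and that $d_i\ge2|\mathrm{pa}(i)|$. With Pinsker's inequality, this gives

$$\sum_i\frac{d_i}2K(P_{\mathrm{pa}(i)})\ \ge\ \sum_u2o_u\Big(P(X_u=1)-\frac1{r_u}\Big)^2 .$$

Condition on the tables before $u$. Also condition on all rows of $u$ except the row of a most probable parent configuration. Then $P(X_u=1)=w\beta+b$, where $w\ge1/Q$ and $b$ are fixed and $\beta\sim\mathrm{Beta}(\frac12,\frac{r_u-1}2)$.

The variable $\beta$ falls in any interval of length $x$ with probability $O_Q(\sqrt x)$. Consequently, for $o_u\ge1$, the conditional expectation of

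$$\exp\big(-2o_u(w\beta+b-1/r_u)^2\big)$$

is $O_Q(o_u^{-1/4})$, and it is also bounded away from one in terms of $Q$. It is therefore at most $(1+o_u)^{-c_Q}$. Integrating out the tables in reverse order completes the proof. ■

Since the logarithm is concave, concentrating the outdegree on a few nodes makes the sum smaller. For a fixed common alphabet, the star on $l$ nodes has $\Delta=\Theta(\ln l)$, while the chain has $\Delta=\Theta(l)$. The two have the same $U$, so for large $l$ the star is the more complex model.

### 5.2 What the Outdegrees Miss

In the next statement, distances are measured without regard to the directions of the arcs.

**Theorem 5.2**
There is an absolute constant $\varepsilon>0$ such that the following holds for binary networks with indegree at most two and outdegree bounded by an absolute constant.

a) For every radius $\varrho$, there are two networks whose values of $\ln\mathrm{FII}$ differ by at least $\varepsilon d$, although their nodes can be matched so that corresponding nodes have the same degrees and isomorphic neighborhoods of radius $\varrho$.

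b) Unless P = NP, no polynomial-time algorithm decides which of two networks has the larger FII. This holds even under the promise that their indegree and outdegree sequences agree and that their values of $\ln\mathrm{FII}$ differ by at least $\varepsilon d$.

**Proof** Take $M=M_0$. Let $H_1$ and $H_2$ be cubic graphs with $N$ vertices each. Their networks have the same degrees and the same $U$. If $\tau(H_1)-\tau(H_2)\ge\frac34\gamma N$, then (9) and (19) give

$$\ln\mathrm{FII}(G_M(H_2))-\ln\mathrm{FII}(G_M(H_1))\ge\frac\gamma8N\ln M\ge\varepsilon d \tag{22}$$

for a suitable absolute constant $\varepsilon$.

For part (a), we use a theorem of Bollobás:[3] there are cubic graphs of arbitrarily large girth in which every independent set contains at most $6/13$ of the vertices. Let $H$ be such a graph. Let $H_1$ consist of two disjoint copies of $H$, and let $H_2$ be the bipartite double cover of $H$. Both have $N=2|V(H)|$ vertices, and

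$$\tau(H_1)\ge7N/13,\qquad\tau(H_2)=N/2.$$

Since $\gamma\le1/50$, inequality (22) applies.

Both graphs have girth at least that of $H$. When this girth is large enough, the neighborhood of radius $\varrho$ of a network node is built on a subtree of the 3-regular tree. It then depends only on the role of the node in the construction. Any matching that preserves these roles has the required property.

For part (b), let $H$ be any cubic graph on $N$ vertices, and let $H^*$ consist of twelve copies of it. Then $6N\le\tau(H^*)\le9N$. For $j=0,\dots,N$, let $L_j$ consist of $3j$ copies of $K_4$ and $2(N-j)$ copies of $K_{3,3}$. This graph is cubic, has $12N$ vertices, and satisfies $\tau(L_j)=6N+3j$.

Run the algorithm on $G_M(H^*)$ and $G_M(L_j)$ for every $j$. By (22), it orders $\tau(H^*)$ and $\tau(L_j)$ correctly whenever they differ by at least $9\gamma N$. Take the first $j$ for which it reports that $G_M(L_j)$ has the smaller FII, or $j=N$ if there is none. Then $\tau(L_j)$ is within $9\gamma N+3$ of $12\tau(H)$. For large $N$, this estimates $\tau(H)$ within $\gamma N$, which is NP-hard. ■

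Part (a) needs no complexity assumption. It shows that no function of the degrees, and no sum of scores of neighborhoods of a fixed radius, approximates $\ln\mathrm{FII}$ within $o(d)$ on all networks of this class. Part (b) shows that even ranking the FIA penalties of two networks with the same number of parameters is intractable.

## §6 Conclusions

The constant term of a Bayesian network consists of an explicit part and a structural part. The main findings are that *i*) the structural part is at most $\mathcal E(G)$, for every graph and all alphabets; *ii*) estimating it within a small constant fraction of $\mathcal E(G)$ is NP-hard, already for binary networks of bounded degree; and *iii*) for tables of bounded size, the outdegrees determine it up to a constant factor, but not up to a factor arbitrarily close to one.

These results concern the Fisher information integral and hence the FIA penalty. They do not bound the difference between FIA and NML at a finite sample size. The hardness results are worst-case statements with small constants, and they leave room for accurate computation on particular networks.

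Two questions remain open. One is whether the hardness persists at the scale $\mathcal E(G)$ when all nodes share a large alphabet. The other is the best coefficient of $q_S\ln(1+m_S)$ in Theorem 3.1, which lies between $1/2$ and $1$.
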